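# Connectedness and Uniqueness of Dynamic User Equilibria in the Link-Node Model with Affine Delays and a Common Origin or Destination

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the continuous-time link-node complementarity model of dynamic user equilibrium with fixed demands, exact flow propagation, and positive, strictly increasing affine link travel times. On any network whose trips share an origin or a destination, we prove that the solution set is not only nonempty and compact but also connected, for all bounded measurable demand rates on a finite horizon. If the rates are also piecewise analytic, aggregated link flows and travel times are unique. The solution set is then convex, and it is a single point when the destination is common. Two examples mark the limits of these results. With two origins and two destinations, the solution set can be disconnected. With one origin and piecewise infinitely differentiable demand rates, there can be a continuum of equilibrium travel times.

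## 1. Introduction

A dynamic user equilibrium (DUE) model is meant to predict traffic, so it matters whether it has one solution, a continuum, or several separated ones. Ban, Liu and Ferris (*1*) formulated DUE as a link-node complementarity problem in continuous time. Their main theorem states that, under boundedness and continuity assumptions, its discretization has a nonempty and compact solution set.

The underlying link model is due to Friesz et al. (*2*). Existence of equilibria in continuous time was proved by Zhu and Marcotte (*3*) and, more generally, by Meunier and Wagner (*4*). Wie et al. (*5*) obtained uniqueness in a discrete model by assuming strict monotonicity.

More is known for point queues, which are a different link model. Conditional uniqueness results appear in (*6*–*8*). Olver et al. (*9*) proved uniqueness of travel times for one origin-destination (OD) pair with constant demand, and Iryo (*10*) found multiple equilibria with several OD pairs. For the continuous-time model of (*1*), we know of no earlier connectedness or uniqueness theorem on general networks.

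In this paper we strengthen the conclusion "nonempty and compact" when delays are affine and trips share an origin or a destination. The solution set is connected for every bounded demand (Theorem 1). Link flows and travel times are unique for piecewise analytic demand (Theorem 2), which includes step functions and the parabolic profile used in (*1*). No monotonicity of path costs or smoothness of solutions is assumed. Theorems 3 and 4 show that the common origin or destination cannot be dropped, and that "analytic" cannot be replaced by "smooth" in Theorem 2.

Our results concern the continuous-time model, not its discretization. Uniqueness fails for the latter: on two identical parallel links whose travel times depend only on link flow, demand confined to the first interval can be split arbitrarily.

Several tools are borrowed. Indexing flow by departure or arrival time comes from (*11*, *12*, *7*). The homotopy for Theorem 1 follows the Kneser–Aronszajn approach to differential equations (*13*). The comparison for Theorem 2 is a relative entropy argument in the spirit of (*14*), and deriving local uniqueness from a potential follows (*9*). The contrast between analytic and smooth data is familiar from contact mechanics (*15*). Theorem 4 adapts the spiral constructions known for dynamic complementarity problems (*16*, *17*).

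Section 2 presents the model. Sections 3 and 4 prove connectedness and uniqueness, Section 5 gives the examples, and Section 6 concludes.

## 2. Continuous time DUE model

Let $G(N,A)$ be a finite directed graph. Write $A(i)$ and $B(i)$ for the links leaving and entering node $i$. Each OD pair $(i,s)$, with $i\ne s$, is joined by a path and has a bounded measurable demand rate $d_{is}\ge0$ that vanishes outside $[0,T]$. Time ranges over $\mathbb R$, so no trip is truncated. Capital letters denote cumulative rates, as in $D_{is}(t)=\int_{-\infty}^t d_{is}$.

### 2.1 Dynamic Network Constraints and DUE Condition

The inflow and exit rates $u_{as},v_{as}\ge0$ of link $a$ towards destination $s$ are locally integrable and vanish for $t<0$. We set $u_{as}=0$ if $a$ leaves $s$ or if $s$ cannot be reached from the head of $a$. Dropping the index $s$ means summing over destinations.

The link flow is $x_a=U_a-V_a\ge0$. With constants $\alpha_a,\beta_a>0$, flow propagation and conservation read

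$$\tau_a=\alpha_a+\beta_ax_a,\qquad e_a(t)=t+\tau_a(t),\qquad V_{as}(e_a(t))=U_{as}(t),\tag{1}$$

$$\sum_{a\in A(i)}u_{as}=d_{is}+\sum_{a\in B(i)}v_{as}\qquad(i\ne s).\tag{2}$$

Let $\pi_{is}(t)$ be the minimum travel time from $i$ to $s$ for departure at $t$. For each link $a=(i,j)$ whose head can reach $s$, the DUE condition is

$$0\le u_{as}(t)\ \perp\ \tau_a(t)+\pi_{js}(e_a(t))-\pi_{is}(t)\ge0.\tag{3}$$

Relations between rates hold almost everywhere. Let $\Xi$ be the solution set of (1)–(3), with the topology of locally uniform convergence of the $U_{as}$ and $V_{as}$.

### 2.2 FIFO and Network Loading

The next lemma is known in substance (*2*, *3*).

**Lemma 1** An inflow to link $a$ determines a unique exit flow by (1). The function $e_a$ is strictly increasing and $v_a<1/\beta_a$. The inflow up to time $t$ determines $e_a$ up to $t$ and the exit flow up to $e_a(t)$. If $u_a\le M$, then on $(-\infty,t]$ both $\gamma_a=1-\beta_av_a$ and $e_a'$ lie between positive constants depending only on $M,t,\alpha_a,\beta_a$.

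**Proof.** Omit the index $a$. Put $t_0=0$ and $t_{n+1}=e(t_n)\ge t_n+\alpha$. Before $t_1$ we have $v=0$. Suppose that $v$ is known and $\gamma>0$ up to $t_{n+1}$. Then $e'=\gamma+\beta u>0$ on $[t_n,t_{n+1}]$, so (1) determines $V$ on $[t_{n+1},t_{n+2}]$. Differentiation gives

$$\gamma(e(t))=\frac{\gamma(t)}{\gamma(t)+\beta u(t)}>0.$$

If $u\le M$, this is at least $\gamma(t)/(1+\beta M)$. All claims follow by induction. □

By (2), inflows in the network are bounded by $M=\sum\sup d_{is}+\sum_a1/\beta_a$.

Let $\mathcal P_{is}$ be the set of simple paths from $i$ to $s$. Let $\mathcal H$ consist of the path departure rates $h_p\ge0$ with $\sum_{p\in\mathcal P_{is}}h_p=d_{is}$. It is compact under uniform convergence of the $H_p$.

The *loading* of $h\in\mathcal H$ is defined by $V_{ap}\circ e_a=U_{ap}$. Here $U_{ap}=H_p$ on the first link of $p$, and $U_{ap}=V_{bp}$ if $b$ immediately precedes $a$ on $p$. By Lemma 1, stepping forward by $\min_a\alpha_a$ produces a unique loading. It depends continuously on $h$, because the cumulative flows are uniformly Lipschitz and the defining equations pass to locally uniform limits.

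In a loading, $x_a$ never exceeds the total demand. Travel times are therefore bounded and the network empties by a fixed time. Hence the $e_a$ are bi-Lipschitz on $\mathbb R$, uniformly over $\mathcal H$.

Let $e_p$ be the composition of the $e_a$ along $p$. The function

$$\operatorname{Gap}(h)=\sum_{i,s}\sum_{p\in\mathcal P_{is}}\int h_p(t)\,[e_p(t)-t-\pi_{is}(t)]\,dt$$

is continuous and nonnegative on $\mathcal H$. Its zero set $\mathcal H^*$ is the set of path equilibria.

### 2.3 Label Formulation

Fix a root node $o$ and define labels in one of two ways.

- *Destination case.* Keep the nodes that can reach $o$, and let $\ell_i$ be the inverse of $t\mapsto t+\pi_{io}(t)$.
- *Origin case.* Keep the nodes reachable from $o$, and let $\ell_i(\theta)$ be the earliest arrival time at $i$ for departure from $o$ at $\theta$.

Labels are increasing, locally bi-Lipschitz bijections of $\mathbb R$, with $\ell_o(\theta)=\theta$. For loadings, they are uniformly bi-Lipschitz and depend continuously on $h$. The *slack* of $a=(i,j)$ is

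$$w_a(\theta)=e_a(\ell_i(\theta))-\ell_j(\theta)\ge0.$$

Call $a$ *tight* if $w_a=0$. Tight links form an acyclic graph, since labels increase along them. They *join every node to the root*, meaning by a path directed towards $o$ in the destination case and away from $o$ in the origin case. This property, $w\ge0$ and $\ell_o=\theta$ characterize the labels.

**Lemma 2** For any set of OD pairs, $\Xi$ is the image of $\mathcal H^*$ under loading.

**Proof.** Exit time functions are strictly increasing. Hence each link of a quickest path is entered at a time when the right side of (3) vanishes. Bi-Lipschitz maps preserve null sets, so path equilibria load into $\Xi$.

Conversely, take a member of $\Xi$, a destination $s$, and the destination labels rooted at $s$. Put $y_a=U_{as}\circ\ell_i$ for $a=(i,j)$. Condition (3) says that $y_a'w_a=0$. The measure $dV_{as}$ is the image of $dy_a$ under $e_a\circ\ell_i$, and this map equals $\ell_j$ $dy_a$-almost everywhere. Thus $V_{as}\circ\ell_j=y_a$.

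By (2), $y'(\theta)$ is a static flow on the tight links, with supplies $(D_{is}\circ\ell_i)'(\theta)$ and sink $s$. Decompose it into path flows $f_p(\theta)$ by splitting proportionally at each node. For $a=(i,j)$ on $p$, set

$$U_{ap}(\ell_i(\theta))=V_{ap}(\ell_j(\theta))=\int_{-\infty}^\theta f_p.$$

Taken over all destinations, these functions satisfy the loading equations and sum to the given flow. They use only tight paths, which are quickest. □

Now suppose that all trips end at $o$ or all trips start at $o$, and use the corresponding labels. For an OD pair $(i,s)$, a path entered at $\ell_i(\theta)$ reaches each of its nodes $k$ no earlier than $\ell_k(\theta)$. It reaches $s$ at $\ell_s(\theta)$ exactly when all its links are tight at $\theta$. So the quickest paths are precisely the tight ones.

Consequently, in an equilibrium, $y_a=U_a\circ\ell_i=V_a\circ\ell_j$ satisfies

$$0\le y_a'\ \perp\ w_a=\alpha_a+\beta_ay_a+\ell_i-\beta_aV_a(\ell_i)-\ell_j\ge0,\tag{4}$$

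$$\operatorname{div}_iy=\begin{cases}D_{io}(\ell_i)&\text{(destination case)},\\-D_{oi}(\theta)&\text{(origin case)},\end{cases}\qquad i\ne o,\tag{5}$$

where $\operatorname{div}_iy=\sum_{a\in A(i)}y_a-\sum_{a\in B(i)}y_a$.

## 3. Solution existence, compactness and connectedness

We first show that labels cannot be affected by later departures, even out of equilibrium.

**Lemma 3** Suppose all trips share an origin or a destination. Let $h,\hat h\in\mathcal H$, and let $\ell$ be the labels of $h$. If $h_p=\hat h_p$ up to time $\ell_i(\theta)$ for every path $p$, where $i$ is its origin, then $h$ and $\hat h$ have the same labels and slacks on $(-\infty,\theta]$.

**Proof.** Put $t_i=\ell_i(\theta)$ and $\alpha=\min_a\alpha_a$. We claim that the inflows $U_{ap}$ of the two loadings agree up to $\min(t_i,n\alpha)$ on every link $a=(i,j)$. This is clear for $n=0$. If it holds for $n$, then by Lemma 1 the exit flows agree up to

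$$e_a(\min(t_i,n\alpha))\ge\min(t_j,(n+1)\alpha).$$

Together with the hypothesis on departures, this gives the claim for $n+1$.

Hence $e_a=\hat e_a$ up to $t_i$. On $(-\infty,\theta]$, the functions $\ell$ therefore have the properties that characterize the labels of $\hat h$, with the same slacks. □

**Theorem 1** Suppose *a)* travel times are affine as in (1), *b)* demand rates are bounded and measurable with bounded support, and *c)* all trips share an origin or a destination. Then $\Xi$ is nonempty, compact and connected. Moreover, $\mathcal H^*$ can be contracted to a point inside each of its neighborhoods in $\mathcal H$.

**Proof.** Choose $\Theta>0$ such that $\ell_i(-\Theta)<0$ and $\ell_i(\Theta)>T$ for all $i$ and all $h\in\mathcal H$. Fix $n$, and put $\Delta=2\Theta/n$ and $W_p=\sum_{a\in p}w_a$.

Define a rerouting map $\Phi_\theta:\mathcal H\to\mathcal H$ using the labels and slacks of its argument. For $p\in\mathcal P_{is}$, it keeps $h_p(t)$ for $t\le\ell_i(\theta)$ and afterwards replaces it by

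$$d_{is}(t)\,\frac{(\Delta-W_p(\theta))^+}{\sum_{q\in\mathcal P_{is}}(\Delta-W_q(\theta))^+}.$$

Some path is tight, so the denominator is at least $\Delta$. Thus $\Phi_\theta(h)$ is continuous in $(h,\theta)$. For $\sigma\in[-\Theta,\Theta]$, put $\theta_k=\sigma+k\Delta$ and

$$\Lambda_n(h,\sigma)=\Phi_{\theta_n}\circ\cdots\circ\Phi_{\theta_0}(h).$$

This map is continuous and $\Lambda_n(h,\Theta)=h$. By Lemma 3, slacks at $-\Theta$ do not depend on $h$, so neither does $\Lambda_n(h,-\Theta)$.

We claim that, with $C$ independent of $n,h,\sigma$,

$$\operatorname{Gap}(\Lambda_n(h,\sigma))\le C\Delta\qquad\text{if }h\in\mathcal H^*\text{ or }\sigma=-\Theta.\tag{6}$$

By Lemma 3, neither $\Phi_{\theta_k}$ nor any later step changes labels or slacks up to $\theta_k$. Consider a departure at $t=\ell_i(\theta)$ on a path $p\in\mathcal P_{is}$ in the final flow.

- If $\theta\le\sigma$, it is inherited from $h\in\mathcal H^*$, so $W_p(\theta)=0$. There are no such departures when $\sigma=-\Theta$.
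- If $\theta_k<\theta\le\theta_{k+1}$, then $W_p(\theta_k)<\Delta$. Slacks are uniformly Lipschitz, so $W_p(\theta)\le C\Delta$.
- There are no departures with $\theta>\theta_n\ge\Theta$.

The $e_a$ are uniformly Lipschitz, so $e_p(t)\le\ell_s(\theta)+CW_p(\theta)$. Since $\ell_s(\theta)=t+\pi_{is}(t)$, this proves (6).

Take $\sigma=-\Theta$ and let $n\to\infty$. The continuous function Gap then has minimum zero on the compact set $\mathcal H$, so $\mathcal H^*$ is nonempty and compact.

Let $O\supset\mathcal H^*$ be open. Gap is bounded away from zero on $\mathcal H\setminus O$. For large $n$, (6) shows that $\Lambda_n$ contracts $\mathcal H^*$ to a point inside $O$. If $\mathcal H^*$ split into two nonempty disjoint compact sets, this would be impossible for $O$ a union of disjoint neighborhoods of them. Thus $\mathcal H^*$ is connected. By Lemma 2, $\Xi$ is a continuous image of $\mathcal H^*$. □

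## 4. Solution uniqueness

Call a function *right-analytic at $t$* if it agrees on some interval $(t,t+\varepsilon)$ with a function analytic near $t$. By *piecewise analytic* we mean right-analytic at every point.

### 4.1 The Local Problem

Let $A_0$ be an acyclic set of links joining every node to the root. Let $G_a$ and $D_i$ be analytic near $0$ and vanish at $0$. Assume that $G_a'(0)>0$ and that $D_i$ is nondecreasing to the right of $0$. For small $\theta\ge0$, consider on $A_0$ the system

$$0\le y_a'\ \perp\ w_a=\beta_ay_a+G_a(\ell_i)-\ell_j\ge0,\tag{7}$$

$$\ell_o=\theta,\qquad \operatorname{div}_iy=D_i(\ell_i)\quad\text{or}\quad\operatorname{div}_iy=-D_i(\theta)\qquad(i\ne o).\tag{8}$$

The alternatives refer to the destination and origin cases. We also require tight links to join every node to the root. Together with $w\ge0$, this is equivalent to the respective recursions

$$\ell_i=\max_{a=(i,j)}G_a^{-1}(\ell_j-\beta_ay_a)\quad\text{or}\quad\ell_j=\min_{a=(i,j)}[G_a(\ell_i)+\beta_ay_a]\tag{9}$$

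at nodes other than $o$. A *local solution* is a Lipschitz solution $(y,\ell)$ on some $[0,\varepsilon]$ that vanishes at $0$ and has every $\ell_i'$ bounded below by a positive constant.

**Lemma 4** There is a local solution that is analytic at $0$.

**Proof.** We first solve, for fixed small $\theta>0$, the static problem in which $y_a$ replaces $y_a'$ in (7).

For $y\in[0,L\theta]^{A_0}$, compute $\ell(y)$ by (9). Let $\Gamma(y)$ be the set of nonnegative flows on the resulting tight links that satisfy (8), with $D_i(\ell_i^+)$ in place of $D_i(\ell_i)$. In the destination case, $\ell(y)\le\ell(0)=O(\theta)$. So in both cases we can choose $L$ such that the total demand is at most $L\theta$. Since $A_0$ is acyclic, $\Gamma$ maps the box into itself. It has nonempty convex values and a closed graph, so Kakutani's theorem gives a fixed point.

At this point $\ell\ge0$. This is immediate in the origin case. In the destination case, suppose $Z=\{i:\ell_i<0\}$ is nonempty. Some link leaves $Z$, and $w\ge0$ forces it to carry flow. Links entering $Z$ are not tight and carry none. As $Z$ has no supply, this contradicts conservation.

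Choose $\theta_n\downarrow0$ along which the static solutions have the same tight set $F$. They satisfy (8), $w_a=0$ on $F$, and $y_a=0$ off $F$. We claim that the Jacobian of these equations in $(y,\ell)$ is nonsingular at $0$. A vector in its kernel satisfies

$$\ell_o=0,\qquad\beta_ay_a=\ell_j-G_a'(0)\ell_i\ \text{ on }F,\qquad y_a=0\ \text{ off }F,$$

and $\operatorname{div}_iy$ is a nonnegative multiple of $\ell_i$ for $i\ne o$. Suppose $Z=\{i:\ell_i>0\}$ is nonempty. Links of $F$ leaving $Z$ have $y_a<0$, those entering have $y_a>0$, and at least one such link exists. So $\sum_{i\in Z}\operatorname{div}_iy<0$, a contradiction. The same applies to the opposite vector, so the kernel is zero.

By the analytic implicit function theorem, the static solutions at $\theta_n$ eventually lie on an analytic curve $(\tilde y,\tilde\ell)$ through $0$. Each $\tilde y_a$ and $\tilde w_a$ is identically zero or has a positive leading coefficient. Hence each is nonnegative and nondecreasing for small $\theta\ge0$, and (7)–(9) hold.

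It remains to show that the numbers $\lambda_i=\tilde\ell_i'(0)\ge0$ are positive. In the origin case, follow a path in $F$ from $o$. In the destination case, let $Z=\{i:\lambda_i=0\}$. A link leaving $Z$ has $\beta_a\tilde y_a'(0)\ge\lambda_j>0$. A link entering $Z$ has $\tilde w_a'(0)>0$ and carries no flow. The supply rates in $Z$ vanish at $0$, so $Z$ is empty. □

**Lemma 5** Every local solution agrees near $0$ with the analytic one.

**Proof.** Let $(y,\ell)$ be any local solution, and use tildes for the analytic one. All estimates hold for almost every small $\theta$, with positive constants $c,C$ that may change. Put

$$f=y',\qquad r_i=\ell_i'/\tilde\ell_i',\qquad\eta=\max_i|r_i-1|,\qquad\delta=\max_i|\ell_i-\tilde\ell_i|.$$

Then $c\le r_i\le C$ and $r_o=1$. Also $f_aw_a'=0$, because $w_a'=0$ almost everywhere on $\{w_a=0\}$.

For small $\theta>0$, each of $\tilde f_a$ and $\tilde w_a'$ is positive or identically zero, and at most one is positive. Define two sets of links on which the solutions disagree:

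- $J^+$ contains the links with $\tilde f_a>0$ for which $w_a>0$ at points arbitrarily close to $0$.
- $J^-$ contains the links with $\tilde w_a>0$ for which $w_a=0$ at positive points arbitrarily close to $0$.

Let $m\ge0$ be the least order of vanishing at $0$ among the $\tilde f_a$ with $a\in J^+$ and the $\tilde w_a'$ with $a\in J^-$. Put $\rho=\theta^m$, or $\rho=0$ if both sets are empty.

*Step 1. An inequality on each link.* Fix $a=(i,j)$ and omit its index. Put

$$P=\ell_j',\qquad Q=G'(\ell_i)\ell_i',\qquad z=Q/\tilde Q=r_i(1+O(\delta)).$$

Then $w'=\beta f+Q-P$. Let $E_a=(r_j-z)^2$ if $w'=\tilde w'=0$, and $E_a=(f-\tilde f)^2$ otherwise. We claim that

$$K_a:=f\log(r_j/z)-\tilde f\,(r_j-z)\ \ge\ \tilde f\,w'/\tilde P+cE_a.\tag{10}$$

If $w'=\tilde w'=0$, then

$$\beta K_a=\tilde P\Big[r_j\log\frac{r_j}{z}-r_j+z\Big]+\tilde Q\Big[z\log\frac{z}{r_j}-z+r_j\Big]\ge c(r_j-z)^2.$$

If $w'\ne0$, then $f=0$, and (10) is trivial when $\tilde f=0$. When $\tilde f>0$, we have $\tilde Q=\tilde P-\beta\tilde f$. So $w'=\tilde P(z-r_j)-\beta\tilde fz$, and $K_a=(\tilde fw'+\beta z\tilde f^2)/\tilde P$.

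If $w'=0<\tilde w'$, then $\tilde f=0$ and $\tilde Q>\tilde P$. Thus $r_j/z\ge P/Q=1+\beta f/Q$, and $K_a\ge cf^2$. This proves (10).

*Step 2. Summing over links.* Let $K_a^0$ be $K_a$ with $r_i$ in place of $z$. Then

$$K_a-K_a^0=(\tilde f_ar_i-f_a)(z/r_i-1)+O(\delta^2).$$

Let $b_i\ge0$ be the derivative of $D_i(\ell_i)$ in the destination case and of $D_i(\theta)$ in the origin case. In the origin case, (8) gives

$$\sum_aK_a^0=\sum_{i\ne o}b_i(\log r_i-r_i+1)\le0.$$

In the destination case, $b_i=\tilde b_ir_i+O(\delta)$, and (8) gives

$$\sum_aK_a^0=-\sum_{i\ne o}\tilde b_i(r_i\log r_i-r_i+1)+O(\delta\eta)\le C\delta\eta.$$

Put $E=\sum_aE_a$. Since $\tilde f_aw_a'=0$ outside $J^+$, we obtain

$$\sum_{a=(i,j)\in J^+}\frac{\tilde f_a}{\tilde\ell_j'}\,w_a'+cE\le C\delta\,(\delta+\eta+|f-\tilde f|).\tag{11}$$

*Step 3. Bounds in terms of $E$.* We claim that

$$\eta\le C(\sqrt E+\delta+\rho),\qquad|f-\tilde f|\le C(\sqrt E+\delta+\theta\eta).\tag{12}$$

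Every node is joined to the root by links with $w=w'=0$. On such a link, either $\tilde w'=0$ and $|r_j-z|=\sqrt{E_a}$, or $a\in J^-$ and

$$\tilde Q(r_j-z)=\beta f+\tilde w'r_j=O(\sqrt{E_a}+\rho).$$

Summing along the path gives the first bound.

For the second, only links with $w'=\tilde w'=0$ need attention. On these,

$$\beta(f-\tilde f)=\beta\tilde f\,(r_j-1)+\tilde Q(r_j-z).$$

The last term is $O(\sqrt E)$. If $\tilde f_a(0)=0$, the first term on the right is $O(\theta\eta)$. Otherwise, conservation and acyclicity join $j$ to the root by links $b$ with $\tilde f_b(0)>0$. Each of these has $w_b'=\tilde w_b'=0$ or $E_b=\tilde f_b^2\ge c$. In both cases $r$ changes by $O(\sqrt E+\delta)$ across $b$. Hence $r_j-1=O(\sqrt E+\delta)$, which proves (12).

*Step 4. A first estimate.* If $a\in J^+$ and $w_a'\ne0$, then $f_a=0$ and

$$w_a'=(Q-\tilde Q)-(P-\tilde P)-\beta\tilde f=O(\eta+\delta+\rho).\tag{13}$$

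Equations (11)–(13) give $E\le C(\rho+\delta)(\sqrt E+\rho+\delta)$. Therefore

$$\sqrt E+\eta\le C(\rho+\delta).$$

Since $\delta(\theta)\le C\int_0^\theta\eta$, Gronwall's inequality gives $\delta=O(\theta\rho)$. If $J^+$ and $J^-$ are empty, then $\delta=\eta=E=0$. So $f=\tilde f$, and the lemma follows.

*Step 5. Both sets are empty.* Suppose not. Then $\delta=O(\theta^{m+1})$, while $\eta$, $|f-\tilde f|$ and the $w_a'$ with $a\in J^+$ are $O(\theta^m)$. On $J^+$, write $\tilde f_a/\tilde\ell_j'=\kappa_a\theta^m+O(\theta^{m+1})$ with $\kappa_a\ge0$, and put $\Psi=\sum_{a\in J^+}\kappa_aw_a\ge0$. Dividing (11) by $\theta^m$ and using (12) gives

$$\Psi'+c\,\theta^{-m}|f-\tilde f|^2\le C\theta^{m+1}.\tag{14}$$

Wherever $\Psi>0$, some link with $\kappa_a>0$ has $f_a=0$, so $|f-\tilde f|\ge c\theta^m$. For small $\theta$, (14) then gives $\Psi'<0$. Since $\Psi(0)=0$, it follows that $\Psi$ vanishes near $0$. By the definition of $J^+$, every $\kappa_a$ is zero. The order $m$ is therefore attained by some $a\in J^-$, and $\tilde w_a\ge c\theta^{m+1}$.

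Integrating (14) and applying the Cauchy–Schwarz inequality gives $|y-\tilde y|=O(\theta^{m+3/2})$. The recursions (9) are Lipschitz, so the same bound holds for $\ell-\tilde\ell$ and $w-\tilde w$. Hence $w_a>0$ for all small $\theta>0$. This contradicts $a\in J^-$. □

### 4.2 Uniqueness Condition

**Theorem 2** Suppose that the assumptions of Theorem 1 hold and that the demand rates are piecewise analytic. Then all members of $\Xi$ have the same $u_a$, $v_a$, $x_a$, $\tau_a$ and $\pi_{is}$, and $\Xi$ is convex. If the destination is common, $\Xi$ is a single point.

**Proof.** Take two equilibria. Let $\theta^*$ be the supremum of those $\theta$ such that their functions $(y,\ell)$ agree and are right-analytic at every point below $\theta$. Below $-\Theta$ we have $y=0$ and free-flow labels, so $\theta^*\ge-\Theta$.

Suppose $\theta^*$ is finite. The inflows to each link $a=(i,j)$ agree up to $t_i=\ell_i(\theta^*)$. By Lemma 1, the slacks at $\theta^*$ agree. Let $A_0$ be the common tight set. For a short time, the other links remain slack and carry no additional flow in either equilibrium.

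For $a\in A_0$, we have $t_i<\ell_j(\theta^*)$. Near $t_i$, the function $V_a=y_a\circ\ell_j^{-1}$ therefore involves only parameters below $\theta^*$. It is the same for both equilibria and is right-analytic at $t_i$. For small $t\ge0$, put

$$G_a(t)=t-\beta_a[V_a(t_i+t)-V_a(t_i)].$$

This extends analytically across $0$, and $G_a'(0)>0$ by Lemma 1. Let the $D_i$ be the corresponding increments of cumulative demand.

By (4) and (5), the increments of both equilibria after $\theta^*$ are local solutions of the same system (7)–(9). By Lemmas 4 and 5, they coincide and are analytic on a short interval. This contradicts the choice of $\theta^*$.

Thus the $U_a$ are unique, and they determine $v_a$, $x_a$, $\tau_a$ and $\pi_{is}$. With these fixed, (1)–(3) are linear in the disaggregated flows, so $\Xi$ is convex. With a single destination, $u_{as}=u_a$. □

Under the assumptions of Theorem 2, compactness of $\mathcal H$ gives a consequence for algorithms. Along any sequence in $\mathcal H$ with $\operatorname{Gap}\to0$, the cumulative link flows and travel times converge to the unique equilibrium values.

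## 5. Examples

### 5.1 Two Origins and Two Destinations

**Theorem 3** There is a network with affine delays, two origins, two destinations and piecewise constant demand rates for which $\Xi$ is disconnected.

**Proof.** Use the network in Table 1, with $\varepsilon>0$ small.

**Table 1** Links of the seven-node network

| Links | Travel time |
|---|---|
| (1,2), (3,4) | $30+6x$ |
| (5,6) | $1+x$ |
| (2,3), (4,5) | $1+\varepsilon x$ |
| (6,1), (4,7) | $25+\varepsilon x$ |
| (6,3), (2,7) | $50+\varepsilon x$ |
| (1,6) | $105.5+\varepsilon x$ |
| (5,7) | $123+\varepsilon x$ |

During $[0,\varepsilon]$, send 3 units from 1 to 6 and 4 units from 5 to 7. During $[\varepsilon,2\varepsilon]$, send 100 units from 5 to 6. All rates are constant.

Each pair has a direct link, and the last pair has no other path. The first pair also has the path 1-2-3-4-5-6. The second also has 5-6-1-2-7, 5-6-3-4-7 and 5-6-1-2-3-4-7. The last of these is never quickest, because link (6,3) reaches node 3 sooner. Times below are given up to $O(\varepsilon)$.

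*Equilibrium I.* Send the first pair along its long path and the second directly. Vehicle $q\in[0,3]$ of the first pair reaches node 3 at $31+6q$ and node 5 at $t=62+12q$. Link (5,6) then holds $101-t+q$ units, so the vehicle arrives at $102+q<105.5$.

A deviating vehicle of the second pair reaches node 1 at 26 or node 3 at 51. Either way it finds 3 units on the next link, and it arrives at $124>123$.

*Equilibrium II.* Send the first pair directly, and split the second equally between its two four-link paths. Its vehicle $q\in[0,4]$ reaches node 6 at $1+q$ and node 7 at $106+4q<123$. The two paths tie exactly. They have the same total free-flow time and the same slopes, and on each link after node 6 all flow enters before any leaves.

A deviating vehicle of the first pair reaches node 5 at 62. It finds 43 units on link (5,6) and arrives at $106>105.5$.

In Equilibrium I, every vehicle has a unique quickest path, by a uniform margin. Any nearby member of $\Xi$ has the same quickest paths, so it equals Equilibrium I by Lemma 2. Thus $\Xi$ has an isolated point and at least one other point. □

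### 5.2 Smooth Demands

**Theorem 4** There is a four-node network with affine delays, one origin and piecewise $C^\infty$ demand rates in which some minimum travel time takes a nondegenerate interval of values on $\Xi$.

**Proof.** The origin is 0 and the destinations are 1, 2, 3. Corridor link $k=(k-1,k)$ has travel time $1+x$, for $k=1,2,3$. Three bypasses $(0,2)$, $(1,3)$, $(0,3)$ have travel times $\alpha_{ij}+\varepsilon x$, with $\alpha_{ij}$ chosen below.

*Step 1. Loading the corridor.* Choose $1>\varphi_1>\varphi_2>\varphi_3>\varphi_4=0$. From time 0, send flow along the corridor to node $k$ at rate $\varphi_k-\varphi_{k+1}$. On a corridor link,

$$v(e(t))=\frac{u(t)}{1+u(t)-v(t)},$$

which is nondecreasing in both $u(t)$ and $v(t)<1$. Suppose $u$ is a nondecreasing step function with limit $\varphi<1$. Induction over the intervals of Lemma 1 shows that $v$ is a nondecreasing step function with $v\le u$. The displayed equation then forces its limit to be $\varphi$.

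This applies to the three links in turn, since the inflow to link $k+1$ is $\varphi_{k+1}/\varphi_k$ times the exit flow of link $k$. Hence all travel times are nondecreasing.

Let $\ell_k$ be the arrival times along the corridor. Fix a large $\theta^*$ and set $\alpha_{ij}=\ell_j(\theta^*)-\ell_i(\theta^*)$. No bypass is quicker than the corridor before $\theta^*$, and all are tight at $\theta^*$. Just after $\ell_{k-1}(\theta^*)$, link $k$ has a constant exit rate $\nu_k$ close to $\varphi_k$. So $1>\nu_1>\nu_2>\nu_3>0$.

*Step 2. The local system.* Measure increments from $\theta^*$. Let the cumulative demand to nodes $k,\dots,3$ be $\nu_k\theta+\zeta_k(\theta)$. Let $y=(y_{02},y_{13},y_{03})$ be the cumulative bypass flows. The amounts diverted from the corridor links are

$$X_1=y_{02}+y_{03},\qquad X_2=y_{02}+y_{13}+y_{03},\qquad X_3=y_{13}+y_{03}.$$

With the corridor tight, (4) gives, for a short time, $\ell_k=\theta+\xi_k$, where

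$$\xi_0=0,\qquad\xi_k=(1-\nu_k)\xi_{k-1}+\zeta_k-X_k,\qquad w_{ij}=\varepsilon y_{ij}+\xi_i-\xi_j.$$

Thus $w=S\zeta+Ry$ with $S$ invertible. As $\varepsilon\to0$ and $\nu_k\to1$,

$$R\to\begin{pmatrix}1&1&1\\-1&1&0\\0&1&1\end{pmatrix}.$$

Given $z\in\mathbb R^3$, adjust its coordinates 13, 02, 03 in that order, each until the same coordinate of $Rz$ vanishes. For the limiting matrix, this sweep is

$$(z_{02},z_{13},z_{03})\mapsto(-z_{02}-z_{03},\ z_{02},\ -z_{02}).$$

It has the simple eigenvalue $-(1+\sqrt5)/2$. Choose the parameters so close to the limit that $R$ has positive diagonal and its sweep has a real eigenvalue $\mu<-1$, with eigenvector $z^0$.

*Step 3. Two solutions.* The sweep traces a polygon from $z^0$ to $\mu z^0$, along which $z_a'(Rz)_a\le0$ for each bypass $a$. Subdivide it so that no coordinate of $Rz$ changes sign within a segment. Traverse each segment smoothly and monotonically, with all derivatives zero at its ends.

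On $[1/(n+1),1/n]$, let $z$ follow this path, affinely reparametrized and multiplied by $\mu^{-n}$. Put $z(0)=0$ and

$$y=\int_0^\theta(z')^+,\qquad\hat y=\int_0^\theta(z')^-,\qquad w=(Rz)^+,\qquad\hat w=(Rz)^-.$$

On the $n$th interval, derivatives of order $k$ are $O(n^{2k}|\mu|^{-n})$. These functions are therefore smooth and vanish to infinite order at $0$. The sign condition gives $y_a'w_a=\hat y_a'\hat w_a=0$. Since $w-\hat w=R(y-\hat y)$, both pairs correspond to the same smooth input

$$\zeta=S^{-1}(w-Ry)=S^{-1}(\hat w-R\hat y).$$

On a short interval, all demand rates, corridor flow rates and label derivatives are positive. Stop the demand at the end of this interval, and decompose the link flow rates of each solution into path departure rates.

We check their loadings over the nodes in increasing order. Suppose flow departing at $\theta$ reaches node $i$ at $\ell_i(\theta)$. For a short time, the exit rates of links leaving $i$ are still those of Step 1, by Lemma 1. Their exit times are therefore $\ell_j(\theta)$ plus the slack computed in Step 2. Flow enters only when that slack is zero, so it reaches $j$ at $\ell_j(\theta)$. Both path flows are thus equilibria.

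Their labels differ by an invertible linear image of $z\not\equiv0$. So some $\pi_{0k}(t)$ takes two values on $\Xi$. By Theorem 1, it takes every value between them. □

## 6. Conclusions and future research

For affine delays and a common origin or destination, the continuous-time link-node model has a nonempty, compact and connected solution set under any bounded demand on a finite horizon. Piecewise analytic demand also makes link flows and travel times unique. Connectedness can fail with two origins and two destinations, and uniqueness can fail with one origin and piecewise smooth demand.

Three questions remain open here. The first is how far the results extend to nonlinear travel time functions that preserve FIFO. The second is whether smooth demand can cause non-uniqueness with a single destination, since Theorem 4 uses three. The third is whether the discretized model of (*1*) also has a connected solution set when trips share an origin or a destination.
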